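\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{conjecture}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The sign of the error in the chi-square approximation\\ of Friedman's statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing bounds for the chi-square approximation of Friedman's statistic $F_r$ control the size of the error. We study its sign, for $r$ treatments and $n$ trials, under the null hypothesis and without ties. We prove that there is an absolute constant $C$ such that $\PP(F_r\geq x)<\PP(\chi^2_{(r-1)}\geq x)$ for all $r\geq6$, all $n\geq1$ and all $x\geq r+C$. The threshold is optimal up to the value of $C$, which we do not compute. For $r\geq6$, the chi-square test is therefore conservative at every sample size for all levels below an absolute constant, and for all levels up to $1/2-O(r^{-1/2})$. For $2\leq r\leq5$, we prove that every level in $(0,1)$ is exceeded at infinitely many sample sizes.
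\end{abstract}

\section{Introduction}

In this paper, we ask whether Friedman's test, used with its asymptotic chi-square critical value, can be valid at all sample sizes simultaneously. We show that levels with this property exist if and only if there are at least six treatments. In that case, we also locate, to within an absolute constant, the point beyond which the chi-square tail exceeds the true tail for every sample size.

\subsection{Friedman's statistic and conservative tests}

\subsubsection{The question}

Let $r\geq2$, and let $\pi_1,\ldots,\pi_n$ be independent uniform permutations of $\{1,\ldots,r\}$. They record the rankings of $r$ treatments in $n$ trials when there is no treatment effect and there are no ties. Put
\[
\sigma^2=\frac{r(r+1)}{12},\qquad X_i=\frac1\sigma\Big(\pi_i(j)-\frac{r+1}2\Big)_{1\leq j\leq r},\qquad W=\frac1{\sqrt n}\sum_{i=1}^nX_i .
\]
Friedman's statistic \cite{friedman} is $F_r=|W|^2$. Throughout, $d=r-1$ and $Y\sim\chi^2_{(d)}$. The test of nominal level $\alpha\in(0,1)$ rejects when $F_r\geq x_\alpha$, where $\PP(Y\geq x_\alpha)=\alpha$. We call it \emph{conservative at level $\alpha$} if
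\[
\PP(F_r\geq x_\alpha)\leq\alpha\qquad\text{for every }n\geq1.
\]

Two effects compete. The statistic has the same mean as $Y$ but the smaller variance $2d(1-1/n)$, which suggests a lighter tail. It is also discrete, so its tail oscillates about any smooth approximation.

\subsubsection{Earlier work and new results}

Gaunt and Reinert \cite{gr16} obtained an $O(r^5/n)$ bound on the approximation error for smooth test functions, using the vanishing third moments of the $X_i$. They later obtained the optimal order $r/n$ in \cite{gr23}. In the Kolmogorov distance and for fixed $r$, Jensen \cite{jensen} gave the rate $n^{-1+1/r}$. For $r\geq6$, the rate $n^{-1}$ follows from a theorem of G\"otze and Zaitsev \cite{gz}; see \cite[Proposition 2.3]{pu}. For fixed $r$, the moderate deviation theorem of Fang, Liu and Shao \cite{fls} bounds the relative error for $x$ up to order $n^{1/3}$. All these bounds are two-sided.

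When $r=2$, the statistic is the square of a Rademacher sum. The inequalities of Pinelis \cite{pinelis} and of Bentkus and Dzindzalieta \cite{bd} then bound its tail by a multiple of the chi-square tail, and the best multiple is about $3.18$. A tendency of the test to reject too rarely has long been seen in numerical work, such as \cite{id}. We know of no earlier proof that it is conservative at any level, or of an earlier indication that the answer depends on $r$.

In Theorem \ref{main}, we prove that
\begin{equation}\label{intro}
\PP(F_r\geq x)<\PP(Y\geq x)\qquad\text{for all }r\geq6,\ n\geq1,\ x\geq r+C,
\end{equation}
where $C$ is an absolute constant. Proposition \ref{sharp} shows that $C$ cannot be less than $1$. In Theorem \ref{few}, we prove that for $2\leq r\leq5$ the test is conservative at no level.

\subsection{Elements of the proof}

For fixed $r\geq6$, we combine a local limit theorem with Landau's lattice point theorem \cite{landau}. Most of the work lies in making the result uniform in $r$. Near $x=r+C$, the gap that we prove between the two tails has order $1/(n\sqrt r)$, and $n$ may equal $2$ or be arbitrarily large compared with $r$.

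We tilt the law of $F_r$ exponentially and write the tilt as a Gaussian mixture of linear tilts. This is the Hubbard--Stratonovich transformation, and a related change of measure is used in \cite{fls}. At low frequencies, we need the Laplace transform of one ranking at complex arguments. We bound it by a recursion on the number of treatments and by Barvinok's zero-free region for the permanent \cite{barvinok}. At high frequencies, we condition so that $F_r$ becomes a sum of independent terms. We then use the symmetrisation idea of G\"otze \cite{gotze} and the multiplicative inequality of Bentkus and G\"otze \cite{bg}, proving the versions that we need.

For $r\leq5$, we average a lattice point error over arithmetic progressions, an idea that goes back to Erd\H{o}s and Shapiro \cite{es}.

\subsection{Outline of the paper}

Section 2 contains general bounds for the transforms of $W$ and $F_r$. In Section 3.1, we apply them to prove (\ref{intro}) and show that the threshold is nearly optimal. Section 3.2 treats five or fewer treatments. We close with a conjecture about the levels used in practice.

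\section{General bounds for the transforms of $W$ and $F_r$}

\subsection{Preliminary lemmas}

The letters $c,C$ denote positive constants, which are absolute unless stated otherwise and may change from line to line. Let $H=\{w\in\mathbb R^r:\sum_jw_j=0\}$ and $H_{\mathbb C}=H+\ii H$. We use the bilinear form $\ip ab=\sum_ja_jb_j$, the Euclidean norm $|\cdot|$ and the $\ell_p$ norms $\|\cdot\|_p$. The vector $X_1$ is symmetric, has identity covariance on $H$, and satisfies $|X_1|^2=d$ and $\|X_1\|_\infty\leq\sqrt3$. In particular, $F_r\leq nd$.

Let $G$ be a standard Gaussian vector in $H$. Then $\E\|G\|_4^4\leq3r$. By Gaussian concentration and a union bound, for $u\geq C$,
\begin{equation}\label{gauss}
\PP(\|G\|_4>ud^{1/4})\leq e^{-cu^2\sqrt d},\qquad \PP(\|G\|_\infty>u)\leq2re^{-u^2/2}.
\end{equation}
For $a,b\in H_{\mathbb C}$, define
\[
m(a)=\E e^{\ip a{X_1}-\ip aa/2},\qquad A(b)=\E e^{\ip bW-\ip bb/2}=m(b/\sqrt n)^n .
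\]
For $\mu\in H$, let $\PP^\mu$ be the probability measure with density proportional to $e^{\ip\mu W}$. The rankings remain independent under $\PP^\mu$.

\begin{lemma}\label{identity}
Let $\mu\in H$, $\Re z<1/2$ and $v=2z/(1-2z)$. Then
\[
\E e^{\ip\mu W-|\mu|^2/2+zF_r}=(1+v)^{d/2}e^{v|\mu|^2/2}\,\E A\big((1+v)\mu+\sqrt v\,G\big).
\]
\end{lemma}

\begin{proof}
Put $b=(1+v)\mu+\sqrt v\,G$. Since $\Re(1+v)>0$, Gaussian integration gives, for $w\in H$,
\[
\E e^{\ip bw-\ip bb/2}=(1+v)^{-d/2}e^{z|w|^2+\ip\mu w-(1+v)|\mu|^2/2}.
\]
Now average over the finitely many values of $W$.
\end{proof}

\begin{lemma}\label{trunc}
Let $\ell\geq C$ and $w\in H$. Suppose that $\beta\in\mathbb R$ satisfies $\beta^2\leq10\ell/\sqrt d$ and $1-\beta^2\geq(10\ell)^{-2}$. Then
\[
\E\big[e^{|w+\beta G|^2/2};\ \|G\|_4>\ell^3(d^{1/4}+|w|)\big]\leq e^{-\ell}.
\]
\end{lemma}

\begin{proof}
Put $\gamma=1-\beta^2$ and $L=d^{1/4}+|w|$. On completing the square, the expectation becomes
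\[
\gamma^{-d/2}e^{|w|^2/(2\gamma)}\,\PP\big(\|\gamma^{-1/2}G+\beta w/\gamma\|_4>\ell^3L\big).
\]
As $-\log\gamma\leq\beta^2/\gamma$, the prefactor is at most $e^{C\ell^3L^2}$. The probability is at most $\PP(\|G\|_4>\ell^2L/20)\leq e^{-c\ell^4L^2}$.
\end{proof}

\subsection{The Laplace transform of a random ranking}

For $a\in\mathbb C^k$ with coordinate mean $\bar a$, and a uniform permutation $\pi$ of $\{1,\ldots,k\}$, put
\[
V_k(a)=\frac{k(k+1)}{12}\sum_j(a_j-\bar a)^2,\qquad m_k(a)=e^{-V_k(a)/2}\,\E e^{\sum_ja_j(\pi(j)-(k+1)/2)}.
\]
The function $m_k$ is even and is unchanged when a constant is added to all coordinates. Also $m_1=1$ and $m(a)=m_r(a/\sigma)$.

Write $u_i=k(a_i-\bar a)/\sqrt{12}$ and $s=k^{-1}\sum_iu_i^2$, and let $a^{(i)}$ be $a$ with its $i$-th coordinate deleted. Then
\[
V_k(a)=(k+1)s,\qquad V_{k-1}(a^{(i)})=(k-1)s-u_i^2 .
\]
Given $\pi(i)=k$, the linear statistic in the exponent equals $\sqrt3u_i$ plus the corresponding statistic for $a^{(i)}$. Averaging the resulting formulas for $a$ and $-a$ gives
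\begin{equation}\label{rec}
m_k(a)=\frac1k\sum_{i=1}^k\cosh(\sqrt3u_i)\,e^{-u_i^2/2-s}\,m_{k-1}(a^{(i)}).
\end{equation}

\begin{lemma}\label{real}
For $\mu\in H$ and $b\in H_{\mathbb C}$,
\[
A(\mu)\leq\exp\Big(-\frac{\min\{|\mu|^2,\,n(r+1)\}^2}{24n(r+1)}\Big),\qquad |A(b)|\leq e^{|\Im b|^2/2}.
\]
\end{lemma}

\begin{proof}
For real $u$ and $1/3\leq\beta\leq1/2$, we have
\begin{equation}\label{cosh}
\cosh(\sqrt3u)\leq e^{\beta u^2}\big(1+(\tfrac32-\beta)u^2\big).
\end{equation}
Indeed, for $j\geq1$, the coefficient of $u^{2j}/j!$ is $(3/2)^j/(2j-1)!!$ on the left and at least $3^{1-j}(j+\frac12)$ on the right. The comparison holds for $j=1,2$, and each later step multiplies the left coefficient by at most $3/10$.

Let $\gamma(s)=(s-\log(1+s))/6$ for $s\geq0$. This function is convex, with $0\leq\gamma'\leq1/6$ and
\[
\gamma(s)\geq\frac{s^2}{12(1+s)}=\frac{s\gamma'(s)}2 .
\]
We show by induction that $m_k(a)\leq e^{-(k+1)\gamma(s)}$ for real $a$. The value of $s$ for $a^{(i)}$ is $s-(s+u_i^2)/k$, so convexity gives
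\[
m_{k-1}(a^{(i)})\leq\exp\big(-k\gamma(s)+\gamma'(s)(s+u_i^2)\big).
\]
Insert this in (\ref{rec}) and apply (\ref{cosh}) with $\beta=\frac12-\gamma'(s)$. We obtain
\begin{align*}
\log m_k(a)&\leq-s-k\gamma(s)+s\gamma'(s)+\log\big(1+s+s\gamma'(s)\big)\\
&\leq-(k+6)\gamma(s)+2s\gamma'(s)\leq-(k+1)\gamma(s).
\end{align*}
The first bound follows because $\gamma(s)\geq\min(s,1)^2/24$. The second follows from $|A(b)|\leq A(\Re b)e^{|\Im b|^2/2}$.
\end{proof}

\begin{lemma}\label{complex}
For $b\in H_{\mathbb C}$, we have $|A(b)|\leq\exp(C\|b\|_4^4/n)$. If $\mu\in H$ and $\|\mu\|_4+\|b\|_4\leq c\sqrt n$, then
\[
A(\mu+b)=A(\mu)e^D,\qquad\text{where }|D|\leq Cn^{-1}(\|\mu\|_4+\|b\|_4)^3\|b\|_4 .
\]
\end{lemma}

\begin{proof}
Iterate (\ref{rec}), starting from $a/\sigma$ and deleting the coordinates in uniformly random order. Let $U_k$ be the value of $u_i$ selected when $k$ coordinates remain, and let $\E_k$ denote expectation given the earlier deletions. Then
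\[
m(a)=\E\prod_{k=2}^r\cosh(\sqrt3U_k)\exp(-U_k^2/2-\E_kU_k^2).
\]
If coordinate $i$ is selected, then $|U_k|\leq(k|a_i|+\|a\|_1)/r$. Hence both $\sum_k|U_k|^4$ and $\sum_k\E_k|U_k|^4$ are at most $16\|a\|_4^4$, for every order of deletion.

For all complex $u$, we have $|\cosh u|\leq\exp(\Re u^2/2+C|u|^4)$. With $D_k=\Re(U_k^2-\E_kU_k^2)$, it follows that
\[
|m(a)|\leq e^{C\|a\|_4^4}\,\E\exp\sum_k\big(D_k-D_k^2-\E_kD_k^2\big).
\]
The last expectation is at most $1$, by successive conditioning and the inequality $e^{u-u^2}\leq1+u+u^2$ for real $u$. This proves the first assertion.

The function $m-1$ vanishes to fourth order at the origin. The Schwarz lemma along complex lines therefore gives $|m(a)-1|\leq C\|a\|_4^4$ for $\|a\|_4\leq1$. Thus $\log m$ is analytic, with $|\log m(a)|\leq C\|a\|_4^4$, on an $\ell_4$ ball of absolute radius. Cauchy's estimate for its derivative along the segment from $\mu/\sqrt n$ to $(\mu+b)/\sqrt n$ gives the second assertion.
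\end{proof}

\begin{lemma}\label{cumulants}
Let $K_{2j}$, $j\geq2$, be the homogeneous part of degree $2j$ of the Taylor series of $\log m$. Then $|K_{2j}(a)|\leq r(10\|a\|_\infty)^{2j}$, and $m(a)=\exp\sum_{j\geq2}K_{2j}(a)$ when $\|a\|_\infty<1/10$. Moreover,
\[
\E K_4(G)=-\frac d4,\qquad \E K_6(G)=\frac d3,\qquad \operatorname{Var}K_4(G)\leq Cr\log^4r .
\]
\end{lemma}

\begin{proof}
Barvinok \cite{barvinok} proved that a complex square matrix whose entries all lie within $0.195$ of $1$ has non-zero permanent. Now $r!\,\E e^{\ip a{X_1}}$ is the permanent of the matrix with entries $\exp(a_j(k-\frac{r+1}2)/\sigma)$, and $e^{\sqrt3/10}-1<0.195$. So $\log\E e^{\ip a{X_1}}$ is analytic for $\|a\|_\infty\leq1/10$, where its real part is at most $r/2$. The Borel--Carath\'eodory bound on Taylor coefficients gives the first two assertions.

When $n=1$ we have $F_r=d$, so Lemma \ref{identity} gives
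\[
\E m(\sqrt v\,G)=(1+v)^{-d/2}e^{dv/(2+2v)}=\exp\Big(-\frac{dv^2}4+\frac{dv^3}3-\frac{3dv^4}8+\cdots\Big).
\]
Comparing coefficients yields the two means and $\operatorname{Var}K_4(G)=-3d/4-2\E K_8(G)$. Finally, $\E\|G\|_\infty^8\leq C\log^4r$.
\end{proof}

\subsection{High frequencies}

From now on, we write
\[
N=nd,\qquad T=n/100,\qquad \delta=10^{-3},\qquad \xi_1=N^{\delta^2}/\sqrt d,\qquad \omega(\xi)=\min(|\xi|,n/|\xi|).
\]

\begin{lemma}\label{signs}
Fix $\kappa\in(0,1)$, and let $\max(2,\kappa n)\leq k\leq n$. Let $S=\sum_{i=1}^kw_i\epsilon_i$, where $\kappa\leq w_i\leq3$ and the independent signs $\epsilon_i$ take each value with probability at least $\kappa$. For $\beta\in\mathbb R$, put $f(\xi)=|\E e^{\ii\xi(S+\beta)^2/n}|$. With constants depending only on $\kappa$,
\begin{align}
f(\xi)&\leq\min\big\{1-c\min(\xi^2,1),\ C\omega(\xi)^{-1/4}\big\},&&0<|\xi|\leq T,\label{one}\\
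f(\xi)f(\xi')&\leq C\omega(\xi-\xi')^{-1/4},&&0<|\xi-\xi'|\leq T.\label{two}
\end{align}
\end{lemma}

\begin{proof}
Put $\alpha=|\xi|/n$. Split $S=S'+S''$, where $S''$ has $h=\min(\lfloor k/2\rfloor,\lfloor1/(50\alpha)\rfloor)$ terms. Then $h\geq cn/\max(1,|\xi|)$. Let $U$ be the difference of two independent copies of $S''$, independent of $S'$. Since $|2\alpha Uw_i|\leq1$, the Cauchy--Schwarz inequality gives
\[
f(\xi)^2\leq\E\big|\E(e^{2\ii\alpha US'}\mid U)\big|\leq\E e^{-cn\alpha^2U^2}.
\]
By the Paley--Zygmund inequality, $\PP(U^2\geq ch)\geq c$, which gives the first bound in (\ref{one}). By the Berry--Esseen theorem, $U$ has mass at most $Ch^{-1/2}$ in any unit interval. For $|\xi|\geq1$, therefore,
\[
f(\xi)^2\leq Ch^{-1/2}\Big(1+\frac1{\alpha\sqrt n}\Big)\leq C\omega(\xi)^{-1/2}.
\]
For $|\xi|<1$, the second bound in (\ref{one}) is trivial.

For (\ref{two}), we may assume that $k\geq8$, since $\omega\leq\sqrt n$. With an independent copy $\tilde S$,
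\[
f(\xi)f(\xi')=\big|\E e^{\ii\{\xi(S+\beta)^2-\xi'(\tilde S+\beta)^2\}/n}\big|.
\]
Condition on the set of indices at which the two sequences of signs agree, and on all signs outside it. Except with probability $e^{-k/8}$, this set has at least $k/4$ elements. The common signs are independent and take each value with probability at least $\kappa^2$. The phase is a quadratic polynomial in their weighted sum, with leading coefficient $(\xi-\xi')/n$. Applying (\ref{one}) with $\kappa^2/4$ in place of $\kappa$ proves (\ref{two}).
\end{proof}

\begin{lemma}\label{high}
If $d\geq C$, $n\geq2$ and $\mu\in H$ satisfies $\|\mu\|_\infty\leq\sqrt n$, then
\[
\int_{\xi_1}^T|\E^\mu e^{\ii\xi F_r}|\,\frac{\mathrm d\xi}\xi\leq\frac1N .
\]
\end{lemma}

\begin{proof}
Let $J=\lfloor r/4\rfloor$. For $i\leq n$ and $j\leq J$, call $(i,j)$ \emph{narrow} if $|\pi_i(2j-1)-\pi_i(2j)|\leq\kappa r$, and \emph{wide} otherwise. Under $\PP$, a pair is narrow with conditional probability at most $4\kappa$, given the preceding pairs. The density of $\PP^\mu$ is at most $e^{nr}$. For a small absolute $\kappa$, the $\PP^\mu$-probability of at least $nJ/8$ narrow pairs is thus at most
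\[
e^{nr}2^{nJ}(4\kappa)^{nJ/8}\leq e^{-N}.
\]
This event contributes at most $e^{-N}\log N$ to the integral. Outside it, at least $J/2\geq d/16$ indices $j$ belong to at least $3n/4$ wide pairs each. Call these indices \emph{good}.

Condition on everything except the order of the two ranks within each wide pair. These orders are independent signs. Their odds are at most $e^{4\sqrt3}$, so each value has probability at least $\kappa$ if $\kappa$ is small. Up to a constant, $F_r$ equals $\sum_{j\leq J}(W_{2j-1}-W_{2j})^2/2$, whose summands are conditionally independent. The modulus of its conditional characteristic function is therefore at most $\prod_{j\text{ good}}f_j$, where each $f_j$ has the form in Lemma \ref{signs}.

For $\xi_1\leq\xi\leq\min(\sqrt n,T)$, inequality (\ref{one}) gives $f_j(\xi)\leq(1+\xi_1^2)^{-c}$. Bernoulli's inequality, with $k=2/\delta^2$ and $d$ large, gives
\begin{equation}\label{bern}
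(1+\xi_1^2)^{cd}\geq\big(cN^{2\delta^2}/k\big)^k\geq N^3 .
\end{equation}
So this range contributes at most $N^{-3}\log N$.

For $\sqrt n\leq\xi\leq T$, let $f$ be the product of $32$ of the $f_j$. Suppose that $f$ exceeds $u\in(0,1)$ at two points of $[0,T]$. By (\ref{two}), their distance is at most $Cu^{-1/4}$ or at least $cnu^{1/4}$. Hence $\{f>u\}\cap[0,T]$ has measure at most $Cu^{-1/2}$, and $\int_0^Tf\leq C$. Four further factors have product at most $C\xi/n$, and the remaining ones have product at most $Ce^{-cd}$. This range therefore contributes at most $Ce^{-cd}/n$, which completes the proof.
\end{proof}

\section{Application to Friedman's test}

\subsection{Six or more treatments}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for all $r\geq6$, $n\geq1$ and $x\geq r+C$,
\begin{equation}\label{mainbound}
\PP(F_r\geq x)\leq\Big(1-c\min\Big\{1,\frac{t(1+t)}n\Big\}\Big)\PP(Y\geq x),\qquad t=\frac{x-d}{\sqrt d}.
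\end{equation}
\end{theorem}

\begin{proposition}\label{sharp}
Let $r\geq2$, and let $I\subset(0,r+1)$ be a non-empty open interval. For every sufficiently large $n$, there is $x\in I$ with $\PP(F_r>x)>\PP(Y>x)$.
\end{proposition}

\begin{remark}
\begin{enumerate}
\item For $r\geq6$, let $\alpha_r$ be the supremum of the $\alpha$ such that the test is conservative at all levels up to $\alpha$. The two results give
\[
\PP(Y\geq r+C)\leq\alpha_r\leq\PP(Y\geq r+1).
\]
Hence $\inf_{r\geq6}\alpha_r>0$ and $\alpha_r=\frac12-O(r^{-1/2})$. In particular, the test is conservative at any fixed level below $1/2$ once $r$ is large enough.
\item The constant $C$ that the proof produces is very large, and we have not computed it. The theorem does not decide whether a specified level, such as $0.05$, is conservative for a specified $r$.
\end{enumerate}
\end{remark}

\noindent\emph{Proof of Theorem \ref{main}.} Part I treats each fixed $r\geq6$. Parts II--IV treat all sufficiently large $r$ together.

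\medskip
\noindent\emph{Part I: Fixed $r$.} In this part, constants may depend on $r$. The lattice $\Lambda=H\cap\mathbb Z^r$ has covolume $\sqrt r$. The vector $\sigma\sqrt n\,W$ lies in $\Lambda$ if $n(r+1)$ is even, and in the coset $\Lambda'=H\cap(\mathbb Z+\frac12)^r$ otherwise. Put $v_n=\sqrt r\,(2\pi\sigma^2n)^{-d/2}$.

Let $w$ be a possible value of $W$, and put $a=w/\sqrt n$, so that $|a|^2\leq d$. Under $\PP^w$, let $\Sigma_a$ be the covariance of $X_1$ on $H$, and let $\psi_a$ be the characteristic function of $\sigma X_1$. Differences of points in the support of $\sigma X_1$ generate $\Lambda$. By compactness, $|\psi_a|$ is bounded away from $1$ outside any neighbourhood of the origin in the torus $H/2\pi\Lambda^*$, uniformly in $a$. Since $|\psi_a|$ is even,
\[
\log|\psi_a(u)|=-\tfrac12\sigma^2\ip u{\Sigma_au}+O(|u|^4)
\]
near the origin. Fourier inversion gives
\[
\PP^w(W=w)\leq\frac{\sqrt r}{(2\pi)^d}\int_{H/2\pi\Lambda^*}|\psi_a|^n=v_n(\det\Sigma_a)^{-1/2}\big(1+O(n^{-1})\big).
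\]
The matrix $\Sigma_a$ is smooth and even in $a$, and $\Sigma_0$ is the identity. Hence $(\det\Sigma_a)^{-1/2}\leq1+C|a|^2$. As $\PP(W=w)=A(w)e^{-|w|^2/2}\PP^w(W=w)$, Lemma \ref{real} yields
\begin{equation}\label{local}
\PP(W=w)\leq v_ne^{-|w|^2/2}\exp\Big(\frac{C(1+|w|^2)-c|w|^4}n\Big).
\end{equation}
So far, any $r\geq2$ is allowed. For later use, the same inversion with the real function $\psi_0$ gives
\begin{equation}\label{llt}
\PP(W=w)=v_n\big(e^{-|w|^2/2}+O(n^{-1})\big),\qquad n\text{ even},\ \ \sigma\sqrt n\,w\in\Lambda .
\end{equation}

Landau's theorem \cite{landau} concerns a positive definite rational quadratic form $Q$ in $d\geq5$ variables. It states that the number of integer points in $\{Q\leq z\}$ equals the volume of this set plus $O(z^{d/2-1})$. It applies to $\Lambda$ and, for even $r$, to the lattice $\Lambda\cup\Lambda'$. By subtraction, it also applies to $\Lambda'$.

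Let $U(z)$ be $v_n$ times the number of points $s$ of the relevant coset with $|s|^2<\sigma^2nz$. For $r\geq6$ and $z\geq1$,
\[
U(z)=\frac{(z/2)^{d/2}}{\Gamma(d/2+1)}+O\Big(\frac{z^{d/2-1}}n\Big).
\]
For $x\geq1$, the sum of $v_ne^{-|w|^2/2}$ over the possible values $w$ with $|w|^2\geq x$ is therefore at most
\[
\frac12\int_x^\infty e^{-z/2}\big(U(z)-U(x)\big)\,\mathrm dz=\big(1+O(n^{-1})\big)\PP(Y\geq x).
\]
With (\ref{local}), this gives $\PP(F_r\geq x)\leq e^{-cx^2/n}\PP(Y\geq x)$ for all $n$ and all $x\geq x_0(r)$. This proves (\ref{mainbound}) for any finite set of values $r\geq6$.

\medskip
\noindent\emph{Part II: Tilting and smoothing.} Constants are again absolute. We may assume that $d\geq d_0$ and $d+C_0\leq x\leq nd$, where $d_0$ and $C_0$ are large constants to be chosen last. In particular, $n\geq2$. Put
\[
y=\frac{x-d}d=\frac t{\sqrt d},\qquad \theta=\frac y{2(1+y)},\qquad \lambda=\frac{t^2}n,\qquad \Delta=\min\Big(\frac tn,\frac1t\Big).
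\]
Let $\mu$ be independent of $G$ and $W$ and distributed as $\sqrt y\,G$. Completing the square gives, for $w\in H$ and bounded $f$,
\begin{equation}\label{post}
\E f(\mu)e^{\ip\mu w-|\mu|^2/2}=(1+y)^{-d/2}e^{\theta|w|^2}\,\E f\big(2\theta w+\sqrt{2\theta}\,G\big).
\end{equation}
Define three measures on the real line by
\begin{align*}
\nu(f)&=(1+y)^{-d/2}\,\E e^{\theta F_r}f(F_r)=\E\big[A(\mu)\,\E^\mu f(F_r)\big],\\
\nu_Y(f)&=(1+y)^{-d/2}\,\E e^{\theta Y}f(Y)=\E f(|\mu+G|^2)=\E f((1+y)Y),\\
\nu_0(f)&=\E\big[A(\mu)f(|\mu+G|^2)\big].
\end{align*}
Denote their characteristic functions by $\varphi,\varphi_Y,\varphi_0$. With $g(s)=e^{-\theta(s-x)}\mathbf 1\{s\geq x\}$, we have
\[
\frac{\PP(F_r\geq x)}{\PP(Y\geq x)}=\frac{\nu(g)}{\nu_Y(g)}.
\]
The density of $Y$ is at most $C/\sqrt d$ everywhere and at least $c/\sqrt d$ on $[d,d+\sqrt d]$. Hence
\begin{equation}\label{size}
\frac c{1+t}\leq\nu_Y(g)=\E\big[e^{-y(Y-d)/2};\,Y\geq d\big]\leq\frac C{1+t}.
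\end{equation}
It suffices to prove that
\begin{equation}\label{goal}
\nu(g)\leq\nu_Y(g)-c\Delta .
\end{equation}

Suppose that $|w|^2\geq x$. With probability at least $c$, both $\ip wG\geq0$ and $|G|^2\geq d$. On this event, $|2\theta w+\sqrt{2\theta}\,G|^2\geq4\theta^2x+2\theta d=yd$. Also, Lemma \ref{real} gives $A(\mu)\leq e^{-c\lambda}$ whenever $|\mu|^2\geq yd$. Take $f$ in (\ref{post}) to be the indicator of $\{|\mu|^2\geq yd\}$, multiply by $g(|w|^2)$, and average over the law of $W$ or of $G$. We obtain
\begin{equation}\label{gain}
\nu(g)\leq Ce^{-c\lambda},\qquad \nu_0(g)\leq\big(1-c\min(\lambda,1)\big)\nu_Y(g).
\end{equation}
Since $t\leq N$, the first bound and (\ref{size}) prove (\ref{goal}) when $\lambda>C_1\log N$, for a large absolute $C_1$. We therefore assume that
\begin{equation}\label{range}
\lambda\leq C_1\log N,\qquad\text{so that}\qquad y/n=\sqrt{\lambda/N}\leq N^{-1/3}.
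\end{equation}

Beurling's construction (see \cite{vaaler}) provides entire functions $H_\pm$ of exponential type at most $1$, bounded on $\mathbb R$, with $H_-\leq\mathbf 1_{[0,\infty)}\leq H_+$ and $\int(H_+-H_-)<\infty$. The function
\[
g_T(s)=H_+(T(s-x))-\int_0^\infty\theta e^{-\theta u}H_-(T(s-x-u))\,\mathrm du
\]
satisfies $g_T\geq g$ and $\int(g_T-g)\leq C/n$. Its Fourier transform vanishes outside $[-T,T]$. Inside this interval,
\begin{equation}\label{ghat}
\hat g_T(\xi)=\frac{e^{-\ii\xi x}}{\theta+\ii\xi}+O(n^{-1}),\qquad |\hat g_T(\xi)|\leq\frac C{|\theta+\ii\xi|}.
\end{equation}

By (\ref{gauss}) and (\ref{range}), $\PP(\|\mu\|_\infty>\sqrt n)\leq N^{-10}$. Lemma \ref{high} then gives $\int_{\xi_1}^T|\varphi|\,\mathrm d\xi/\xi\leq2/N$. The same bound holds for $\varphi_Y$ and $\varphi_0$ by (\ref{bern}), since their moduli are at most $(1+4\xi^2)^{-d/4}$. The measures $\nu_0\leq\nu_Y$ have densities at most $C/\sqrt d$. So, for $*\in\{0,Y\}$,
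\begin{equation}\label{smooth}
\nu(g)-\nu_*(g)\leq\frac1{2\pi}\int_{-\xi_1}^{\xi_1}\hat g_T(\xi)\big(\varphi(\xi)-\varphi_*(\xi)\big)\,\mathrm d\xi+\frac C{n\sqrt d}.
\end{equation}
The last term equals $C\Delta\max\{1/(x-d),\,y/n\}$. It is an arbitrarily small multiple of $\Delta$ when $C_0$ and $d_0$ are large. Note also that $\Delta\geq1/N$ and $1/\theta\leq Cd$, so errors of size $O(N^{-10})$ in $\varphi-\varphi_*$ are negligible.

\medskip
\noindent\emph{Part III: The range $t\geq d^\delta$.} Here we compare $\nu$ with $\nu_0$. By (\ref{range}), $n\geq d^{2\delta}/(C_1\log N)$. Considering $n\geq d$ and $n<d$ separately, we find that $n\geq N^\delta$.

Let $|\xi|\leq\xi_1$, and put
\[
\ell=N^{\delta^2},\qquad v=\frac{2\ii\xi}{1-2\ii\xi},\qquad s=|v|,\qquad b=v\mu+\sqrt v\,G,\qquad \Gamma_\mu=(1+v)^{d/2}e^{v|\mu|^2/2}.
\]
Given $\mu$, the characteristic function of $|\mu+G|^2$ at $\xi$ is $\Gamma_\mu$. Lemma \ref{identity} therefore gives
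\begin{equation}\label{diff}
\varphi(\xi)-\varphi_0(\xi)=\E\Big[\Gamma_\mu\,\E\big(A(\mu+b)-A(\mu)\mid\mu\big)\Big],\qquad |\Gamma_\mu|=(1-s^2)^{d/4}e^{-s^2|\mu|^2/2}.
\end{equation}
The expression in square brackets equals $A(\mu)(\E^\mu e^{\ii\xi F_r}-\Gamma_\mu)$, so its modulus is at most $2$. By (\ref{gauss}), we may restrict to $\|\mu\|_4\leq\ell\sqrt t$, with negligible error.

Next, $(\Im\sqrt v)^2\leq s\leq2\ell/\sqrt d$ and $1-s\geq1/(10\ell^2)$. By Lemmas \ref{trunc} and \ref{real}, we may also restrict to $\|G\|_4\leq\ell^3(d^{1/4}+s|\mu|)$. Since $|\mu|\leq r^{1/4}\|\mu\|_4$, these restrictions imply that
\[
\|b\|_4\leq C\ell^4(1+s\|\mu\|_4),\qquad \|\mu\|_4+\|b\|_4\leq C\ell^5\sqrt t=C\ell^5(\lambda/n)^{1/4}\sqrt n .
\]
As $n\geq N^\delta$, Lemma \ref{complex} applies. It gives $A(\mu+b)=A(\mu)e^D$, where
\begin{align*}
|D|&\leq C\ell^{19}\lambda^{3/4}n^{-1/4}(1+s\|\mu\|_4)\leq1+s|\mu|,\\
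|D|&\leq Cn^{-1}\big(s\|\mu\|_4^4+\sqrt s\,\|\mu\|_4^3\|G\|_4+s^2\|G\|_4^4\big).
\end{align*}
Put $q=|\mu|^2/\sqrt d$. Under our restrictions $|\mu|^2\leq n(r+1)$, so $A(\mu)\leq e^{-cq^2/n}$.

Now use $|e^D-1|\leq|D|e^{|D|}$ in (\ref{diff}), with the first bound on $|D|$ in the exponent and the second in front. Average over $G$ and the direction of $\mu$, using $\E(\|\mu\|_4^4\mid q)\leq Cq^2$. Up to a negligible error,
\[
|\varphi-\varphi_0|\leq C(1-s^2)^{d/4}\,\E\bigg[e^{-s^2|\mu|^2/4}\bigg\{\min\Big(\frac{q^2}n,1\Big)\bigg(s+\Big(\frac{s\sqrt d}q\Big)^{1/2}\bigg)+\frac{s^2d}n\bigg\}\bigg].
\]
For $\xi>0$, we have $\mathrm d\xi=\frac12(1-s^2)^{-3/2}\,\mathrm ds$. So, for $0\leq k\leq2$,
\[
\int_{\mathbb R}s^k(1-s^2)^{d/4}e^{-s^2|\mu|^2/4}\,\mathrm d\xi\leq C(d+|\mu|^2)^{-(k+1)/2}.
\]
The variable $q/t$ has the law of $Y/d$, whose moments of orders between $-5$ and $5$ are bounded for $d\geq d_0$. Also $d+|\mu|^2\geq x\min(1,q/t)$. Since $1/\theta=2x/(t\sqrt d)$, the integral in (\ref{smooth}) is at most
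\[
\frac{Cx}{t\sqrt d}\Big\{\min(\lambda,1)\big(x^{-1}+x^{-3/4}y^{-1/2}\big)+\frac d{nx^{3/2}}\Big\}
\leq C\Delta\Big\{\frac1{\sqrt d}+\Big(\frac1{t^2}+\frac1{t\sqrt d}\Big)^{1/4}\Big\}+\frac C{nt},
\]
again up to a negligible error. As $t\geq d^\delta$ and $n\geq d^\delta$, this is at most $Cd^{-\delta/2}\Delta$. By (\ref{size}) and (\ref{gain}), $\nu_0(g)\leq\nu_Y(g)-c\Delta$. Hence (\ref{goal}) holds.

\medskip
\noindent\emph{Part IV: The range $t<d^\delta$.} Here we compare $\nu$ with $\nu_Y$, and $y$ is small. Let $|\xi|\leq\xi_1$, and now put
\[
\ell=N^\delta,\qquad \eta=2(1+y)\xi,\qquad v=\frac{y+\ii\eta}{1-\ii\eta},\qquad u=\sqrt d\,|v|\leq4\ell .
\]
Lemma \ref{identity}, with $\mu=0$ and $z=\theta+\ii\xi$, gives
\[
\varphi(\xi)=\varphi_Y(\xi)\,\E A(\sqrt v\,G),\qquad \varphi_Y(\xi)=(1-\ii\eta)^{-d/2}.
\]
We claim that
\begin{equation}\label{expand}
\E A(\sqrt v\,G)=e^{-v^2d/(4n)}\Big\{1+O\Big(\frac{u^3(1+u)^5}{n^2\sqrt d}\Big)\Big\}+O(N^{-10}).
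\end{equation}

Let $\mathcal E$ be the event that $\|G\|_\infty\leq\ell^8$ and $|K_4(G)+d/4|\leq\ell^{33}\sqrt d$. For $h\geq2$, the modulus of a Gaussian polynomial of degree at most four exceeds $h$ times its $L^2$ norm with probability at most $e^{-c\sqrt h}$ \cite[Theorem 6.7]{janson}. With (\ref{gauss}) and Lemma \ref{cumulants}, this gives $\PP(\mathcal E^c)\leq e^{-c\ell^{16}}$.

We have $(\Im\sqrt v)^2\leq|v|$ and $1-|v|^2=(1-y^2)/(1+\eta^2)$. By Lemmas \ref{trunc} and \ref{real}, the event $\|G\|_4>\ell^3d^{1/4}$ thus contributes at most $e^{-\ell}$ to $\E|A(\sqrt v\,G)|$. Outside that event, $|A(\sqrt v\,G)|\leq e^{C\ell^{14}}$ by Lemma \ref{complex}. The contribution of $\mathcal E^c$ is therefore $O(N^{-10})$.

On $\mathcal E$, we have $\|\sqrt{v/n}\,G\|_\infty^2\leq4\ell^{17}/\sqrt N$. Lemma \ref{cumulants} gives $A(\sqrt v\,G)=e^{-v^2d/(4n)+D}$, where
\[
D=\frac{v^2(K_4(G)+d/4)}n+\frac{v^3K_6(G)}{n^2}+O\Big(\frac{|v|^4d\,\|G\|_\infty^8}{n^3}\Big),\qquad |D|\leq\frac{C\ell^{68}}{\sqrt N}\leq1 .
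\]
Write $e^D=1+D+O(|D|^2)$. The first two terms of $D$ have total mean $v^3d/(3n^2)$. The mean of the remainder and $\E[|D|^2;\mathcal E]$ are both $O(u^4(1+u)^4\log^8d/(n^2d))$. Removing the restriction to $\mathcal E$ from the constant and the first two terms costs $O(N^{-10})$, even after multiplication by $|e^{-v^2d/(4n)}|\leq e^{C\ell^2}$. This proves (\ref{expand}).

Since $-\Re v^2\leq(\Im v)^2\leq(1+y)^2\log(1+\eta^2)$, we have
\begin{equation}\label{decay}
\big|\varphi_Y(\xi)e^{-\tau v^2d/4}\big|\leq(1+\eta^2)^{-d/16},\qquad0\leq\tau\leq\tfrac12 .
\end{equation}
Insert (\ref{ghat}) and (\ref{expand}) in (\ref{smooth}), and bound the errors by (\ref{decay}) with $\tau=0$ and $\tau=1/n$. Here $\mathrm d\xi/(\theta+\ii\xi)=\mathrm d\eta/(y+\ii\eta)$ and $u\leq\sqrt d\,|y+\ii\eta|$. Writing $1-e^{-v^2d/(4n)}$ as an integral over $\tau$, we get
\[
\nu(g)-\nu_Y(g)\leq-\int_0^{1/n}I(\tau)\,\mathrm d\tau+\frac{C(1+t)^7}{n\sqrt d},
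\]
where
\[
I(\tau)=\frac d{8\pi}\int_{|\eta|\leq2(1+y)\xi_1}(y+\ii\eta)(1-\ii\eta)^{-d/2-2}e^{-\ii\eta d/2-\tau v^2d/4}\,\mathrm d\eta .
\]
Substitute $\eta=\zeta/\sqrt d$. By (\ref{decay}), the range $|\zeta|>d^{\delta^2}$ contributes $O(d^{-1})$. In the remaining range, Taylor expansion gives
\[
(1-\ii\eta)^{-d/2-2}e^{-\ii\eta d/2-\tau v^2d/4}=e^{-\zeta^2/4-\tau(t+\ii\zeta)^2/4}\Big\{1+O\Big(\frac{(1+t+|\zeta|)^3}{\sqrt d}\Big)\Big\}.
\]
Evaluating the Gaussian integral, we find that, uniformly for $0\leq\tau\leq1/2$,
\[
I(\tau)=\frac t{4\sqrt\pi\,(1-\tau)^{3/2}}\exp\Big(-\frac{\tau t^2}{4(1-\tau)}\Big)+O\Big(\frac{(1+t)^4}{\sqrt d}\Big).
\]
Therefore
\[
\nu(g)-\nu_Y(g)\leq-c\Delta+\frac{C(1+t)^7}{n\sqrt d}.
\]
If $t\leq1$, then $\Delta=(x-d)/(n\sqrt d)$, and the error is at most $C\Delta/C_0$. If $1<t<d^\delta$, then $\Delta\geq1/(nt)$, and the error is at most $Cd^{8\delta-1/2}\Delta$. Choosing $C_0$ and $d_0$ large proves (\ref{goal}), and hence the theorem. \hfill$\square$

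\medskip
\noindent\emph{Proof of Proposition \ref{sharp}.} Choose a smooth non-constant $h$ that vanishes for large arguments and has $h'\geq0$ supported in $I$. Put $f(w)=h(|w|^2)$. For $u\in H$,
\[
n\big(\E e^{\ii\ip uW}-e^{-|u|^2/2}\big)\longrightarrow K_4(u)e^{-|u|^2/2}.
\]
The left side is $O_r(|u|^4)$ uniformly in $n$, because the moments of $X_1$ and $G$ agree up to order three. By Lemma \ref{cumulants}, the spherical mean of $K_4(u)$ is $-|u|^4/(4(d+2))$. Since $\hat f$ is radial and rapidly decreasing, Fourier inversion and integration by parts give
\begin{align*}
n\int h'(x)\big(\PP(Y>x)-\PP(F_r>x)\big)\,\mathrm dx
&\longrightarrow\frac{\E\big[h(Y)\big(Y^2-2(d+2)Y+d(d+2)\big)\big]}{4(d+2)}\\
&=\frac{\E\big[h'(Y)\,Y(Y-d-2)\big]}{2(d+2)}.
\end{align*}
The limit is negative because $d+2=r+1$. \hfill$\square$

\subsection{Five or fewer treatments}

When $d\leq4$, the lattice oscillations are large enough to reverse the inequality at every point.

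\begin{theorem}\label{few}
Let $2\leq r\leq5$. For every $x>0$,
\[
\limsup_{n\to\infty}\ n\big(\PP(F_r>x)-\PP(Y>x)\big)=+\infty .
\]
In particular, every level $\alpha\in(0,1)$ is exceeded for infinitely many $n$.
\end{theorem}

\begin{proof}
Constants may depend on $x$. Let $P_0=\PP(Y\leq x)$, and for $\tau>0$ put
\[
L(\tau)=\sqrt r\,(2\pi\tau/x)^{-d/2}\sum_{s\in\Lambda,\ |s|^2<\tau}e^{-x|s|^2/(2\tau)}.
\]
Given a large $\tau$, let $n$ be the largest even integer with $\tau_n:=\sigma^2nx<\tau$. By (\ref{llt}) and monotonicity,
\[
\PP(F_r\leq x)\leq(\tau/\tau_n)^{d/2}L(\tau)+O(n^{-1})\leq L(\tau)+C/\tau .
\]
It suffices to show that $\liminf_{\tau\to\infty}\tau(L(\tau)-P_0)=-\infty$.

Fix a smooth $\chi\geq0$ supported in $[1,2]$ with $\int\chi=1$. Fix also a positive integer $q$ modulo which $-1$ is a square. Put
\[
k(z,u)=\chi(u)(2\pi u/x)^{-d/2}e^{-xz/(2u)},\qquad k_1(z)=\int_z^\infty k(z,u)\,\mathrm du .
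\]
Let $M\to\infty$, write $z_s=|s|^2/M$, and let $\{\cdot\}$ denote the fractional part. Interchanging the sums and applying the Euler--Maclaurin formula in $\tau$ gives
\[
\frac qM\sum_{\tau\in q\mathbb Z}\chi\Big(\frac\tau M\Big)L(\tau)
=\frac{\sqrt r}{M^{d/2}}\sum_{s\in\Lambda}\Big[k_1(z_s)+\frac qM\Big(\Big\{\frac{|s|^2}q\Big\}-\frac12\Big)k(z_s,z_s)\Big]+O_q(M^{-2}).
\]
The function $k_1(|w|^2)$ is smooth and compactly supported on $H$, with integral $P_0$. By Poisson summation, the terms involving $k_1$ total $P_0+O(M^{-2})$. Similarly, $(q/M)\sum_\tau\chi(\tau/M)=1+O_q(M^{-2})$.

The other terms form a Riemann sum on each coset of $q\Lambda$. Multiplication by a square root of $-1$ permutes $\Lambda/q\Lambda$ and changes the sign of $|s|^2$ modulo $q$. The contributions of the non-zero residues therefore cancel in the limit. We obtain
\begin{equation}\label{average}
q\sum_{\tau\in q\mathbb Z}\chi\Big(\frac\tau M\Big)\big(L(\tau)-P_0\big)\longrightarrow-\frac{\rho(q)}2\int_Hk(|w|^2,|w|^2)\,\mathrm dw,
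\end{equation}
where
\[
\rho(q)=q^{1-d}\,\#\{s\in\Lambda/q\Lambda:\ |s|^2\equiv0\pmod q\}.
\]
The integral is positive and does not depend on $q$. If $\tau(L(\tau)-P_0)\geq-B$ for some $B\geq0$ and all large $\tau$, then the limit in (\ref{average}) is at least $-B$. So it remains to show that $\rho(q)$ is unbounded over the permitted $q$.

Let $p\equiv1\pmod{60}$ be prime. The form $|s|^2$ on $\Lambda$ has determinant $r$, and $-1$, $3$ and $5$ are squares modulo $p$. The standard count of zeros of a non-degenerate quadratic form \cite[Theorems 6.26 and 6.27]{ln} shows that the number of zeros modulo $p$ is
\[
Z_p=1,\quad 2p-1,\quad p^2,\quad p^3+p^2-p\qquad\text{for }d=1,2,3,4,\text{ respectively.}
\]
Each non-zero solution has $p^{d-1}$ lifts to a solution modulo $p^2$, and the zero solution has $p^d$. In all four cases,
\[
\rho(p^2)=(Z_p-1)p^{1-d}+p^{2-d}\geq1+p^{-1}-p^{-2}.
\]
Take $q$ to be the product of $p^2$ over the first $j$ such primes. Then $-1$ is a square modulo $q$, and $\rho(q)=\prod\rho(p^2)$ by the Chinese remainder theorem. By Dirichlet's theorem, the sum of $1/p$ over these primes diverges. Hence $\rho(q)\to\infty$ as $j\to\infty$.
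\end{proof}

Theorems \ref{main} and \ref{few} together show that the test is conservative at some level if and only if $r\geq6$. It would be useful to have an explicit version of Theorem \ref{main}, and we expect it to cover the customary levels.

\begin{conjecture}
For every $r\geq6$, Friedman's test is conservative at every level $\alpha\leq0.05$.
\end{conjecture}

\begin{thebibliography}{99}
\bibitem{barvinok} Barvinok, A. Computing the permanent of (some) complex matrices. \emph{Found. Comput. Math.} \textbf{16} (2016), pp. 329--342.
\bibitem{bd} Bentkus, V. K. and Dzindzalieta, D. A tight Gaussian bound for weighted sums of Rademacher random variables. \emph{Bernoulli} \textbf{21} (2015), pp. 1231--1237.
\bibitem{bg} Bentkus, V. and G\"otze, F. Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. \emph{Probab. Theory Related Fields} \textbf{109} (1997), pp. 367--416.
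\bibitem{es} Erd\H{o}s, P. and Shapiro, H. N. On the changes of sign of a certain error function. \emph{Canad. J. Math.} \textbf{3} (1951), pp. 375--385.
\bibitem{fls} Fang, X., Liu, S.-H. and Shao, Q.-M. Cram\'er-type moderate deviation for quadratic forms with a fast rate. \emph{Bernoulli} \textbf{29} (2023).
\bibitem{friedman} Friedman, M. The use of ranks to avoid the assumption of normality implicit in the analysis of variance. \emph{J. Amer. Statist. Assoc.} \textbf{32} (1937), pp. 675--701.
\bibitem{gr16} Gaunt, R. E. and Reinert, G. The rate of convergence of some asymptotically chi-square distributed statistics by Stein's method. arXiv:1603.01889 (2016).
\bibitem{gr23} Gaunt, R. E. and Reinert, G. Bounds for the chi-square approximation of Friedman's statistic by Stein's method. \emph{Bernoulli} \textbf{29} (2023); arXiv:2111.00949.
\bibitem{gotze} G\"otze, F. Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{50} (1979), pp. 333--355.
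\bibitem{gz} G\"otze, F. and Zaitsev, A. Yu. Explicit rates of approximation in the CLT for quadratic forms. \emph{Ann. Probab.} \textbf{42} (2014), pp. 354--397.
\bibitem{id} Iman, R. L. and Davenport, J. M. Approximations of the critical region of the Friedman statistic. \emph{Comm. Statist. Theory Methods} \textbf{9} (1980), pp. 571--595.
\bibitem{janson} Janson, S. \emph{Gaussian Hilbert Spaces.} Cambridge University Press, 1997.
\bibitem{jensen} Jensen, D. R. On approximating the distributions of Friedman's $\chi_r^2$ and related statistics. \emph{Metrika} \textbf{24} (1977), pp. 75--85.
\bibitem{landau} Landau, E. \"Uber Gitterpunkte in mehrdimensionalen Ellipsoiden. \emph{Math. Z.} \textbf{21} (1924), pp. 126--132.
\bibitem{ln} Lidl, R. and Niederreiter, H. \emph{Finite Fields}, 2nd ed. Cambridge University Press, 1997.
\bibitem{pinelis} Pinelis, I. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.} \textbf{22} (1994), pp. 357--368.
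\bibitem{pu} Puchkin, N. and Ulyanov, V. Inference via randomized test statistics. arXiv:2112.06583 (2021).
\bibitem{vaaler} Vaaler, J. D. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} \textbf{12} (1985), pp. 183--216.
\end{thebibliography}

\end{document}
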